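# How wide must a stopping network be? Dimension-free bounds for Gaussian problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to logarithmic factors in the exponent, how many nodes the neural stopping decisions of Becker, Cheridito and Jentzen need in the worst case to stop a centered Gaussian process. One hidden layer with $\exp(O(\varepsilon^{-1}\log^2(1/\varepsilon)))$ nodes per date can attain a fraction $1-\varepsilon$ of the optimal value, whatever the covariance and the number of dates. Conversely, there are processes with stationary increments for which networks of any depth need $\exp(\Omega(1/\varepsilon))$ nodes in their first layer. The upper bound extends, with an additive error, to convex Lipschitz rewards of Gaussian Markov processes in any dimension, provided the reward is supplied as an extra input. Without this input it fails.

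## 1 Introduction

We study the stopping problem $V=\sup_\tau \mathbb E\,g(\tau,X_\tau)$ for a Markov process $(X_n)_{n=0}^N$ in $\mathbb R^d$, together with stopping times of the form
$$\tau=\min\{n: f_n(X_n)=1\},\qquad f_n:\mathbb R^d\to\{0,1\},\quad f_N\equiv1. \tag{1}$$
Becker, Cheridito and Jentzen [4] represent each $f_n$ by a thresholded ReLU network. They show in [4, Corollary 5] that sufficiently wide networks come arbitrarily close to $V$, but their argument gives no bound on the width. Their experiments use $d+40$ nodes per hidden layer. To stop a fractional Brownian motion they take its entire past as the state, so the width grows with the number of dates. For max-call options they report that it helps to give the network $g(n,X_n)$ as an additional input. We ask how far the width can be reduced, and whether this input can matter.

Several approximation results for optimal stopping are known; see, e.g., [11] for regression with shallow networks and [3] for signature policies. The closest is due to Gonon [9]. For a fixed number of dates and a broad class of dynamics, he approximates value and continuation functions with deep networks of size polynomial in $d$ and $1/\varepsilon$. Dimension-free results exist for a related static problem. De, Nadimpalli, O'Donnell and Servedio [8] proved that the supremum of a centered Gaussian process can be approximated, up to $\varepsilon$ times its mean, by a maximum of $\exp\exp(O(1/\varepsilon))$ affine functions. Nadimpalli [14] showed that the optimal number is $\exp(\Theta(\varepsilon^{-2}))$. These two results concern a single function, whereas a stopping rule involves arbitrarily many, each of which may matter only on a rare event.

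In this paper we give bounds that depend neither on $d$ nor on $N$. Let $q^*(\varepsilon)$ be the smallest width with which networks with one hidden layer attain a fraction $1-\varepsilon$ of $\sup_\tau\mathbb E\,W_\tau$ for *every* finite centered Gaussian sequence $W$, the state being the observed past. We prove that for small $\varepsilon$,
$$\exp(c/\varepsilon)\le q^*(\varepsilon)\le \exp\big(C\varepsilon^{-1}\log^2(1/\varepsilon)\big). \tag{2}$$
Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. The lower bound applies to the first layer of networks of any depth and with any activation function. It comes from a process with $N$ dates on which a first layer of $cN$ nodes still loses a fraction $c/\log N$ of the value. So at this accuracy the linear width used in [4] cannot be improved in order, while $N^{o(1)}$ nodes always suffice at accuracy $(\log N)^{-a}$ for $0<a<1$.

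For convex Lipschitz rewards of Gaussian Markov processes, we obtain the same upper bound for an additive loss $\varepsilon w$, where $w$ is the Gaussian width defined in (4). This needs the reward as an input. Without it, the required width can tend to infinity at a fixed accuracy.

Like [4, Corollary 5], our upper bounds assert that good parameters exist, not that training finds them. The lower bound is a worst-case statement and does not concern fractional Brownian motion itself. We do not know whether the logarithms in (2) are needed.

The upper bound rests on two steps. First, extrapolating between two smoothed Snell envelopes gives a threshold that loses only the *square* of the smoothing radius. This is why the exponent in (2) is $1$ rather than the $2$ of [14]. Second, such thresholds can be approximated at all dates simultaneously, at a cost independent of $N$. Section 2 constructs the thresholds, Section 3 approximates them with networks, and Section 4 contains the upper and lower bounds.

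## 2 Smooth stopping thresholds

Let $X$ be a jointly Gaussian, possibly degenerate, Markov process. Write $X_n=x_n+B_nZ$ for a standard normal vector $Z$. We identify a function $f$ with the random variable $f(Z)$ and denote its $L^p$-norm by $\|f\|_p$.

Let $R_n$ be the row space of $B_n$, and set $R_{\ge n}=R_n+\dots+R_N$. Denote by $P_n$ the orthogonal projection onto $R_0+\dots+R_n$ and by $P_n^\perp$ the complementary projection. The conditional expectation given $X_0,\dots,X_n$ is
$$\mathbb E_nf(z)=\mathbb E f(P_nz+P_n^\perp Z).$$
Applied to linear functions, the Markov property gives
$$P_nR_{\ge n}\subseteq R_n. \tag{3}$$

We assume that each $g(n,\cdot)$ is convex and Lipschitz, so that $g(n,x)=\sup_{a\in\mathcal D_n}(a\cdot x+b_n(a))$ for a bounded set $\mathcal D_n$ and real numbers $b_n(a)$. Losses will be measured in units of
$$w=\mathbb E\max_n\sup_{a\in\mathcal D_n}|a\cdot(X_n-x_n)|. \tag{4}$$
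For instance, the max-call payoff $(\max_ix^i-K)^+$ has $w=\mathbb E\max_{n,i}|X_n^i-x_n^i|$.

By $\mathcal N_q$ we denote the class of functions $x\mapsto c_0+\sum_{i=1}^qc_i(v_i\cdot x+d_i)^+$.

We will use the Ornstein–Uhlenbeck operator $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,Z)$. It preserves positivity and expectations, commutes with every $\mathbb E_n$, and multiplies the Hermite component of degree $k$ by $\rho^k$. It also satisfies Nelson's hypercontractive inequality $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$; see, e.g., [1].

### 2.1 Scaled Snell envelopes

Set $G_n(z)=g(n,x_n+B_nz)$ and $\nu(z)=\max_n\sup_{a\in\mathcal D_n}|a\cdot B_nz|$. Until the end of Section 3, $\varepsilon$ is smaller than a suitable absolute constant, and we assume
$$\mathbb E\,\nu\le1,\qquad G_n(0)\le0\ \text{ for all }n,\qquad G_N(0)\ge-\varepsilon^{-2}. \tag{5}$$
This normalization is removed in Subsection 4.1. Since $\mathbb E|t\cdot Z|=\sqrt{2/\pi}\,|t|$, the seminorm $\nu$ satisfies $\nu(z)\le\sqrt{\pi/2}\,|z|$. So the Gaussian Poincaré inequality gives $\mathbb E\,\nu^2\le3$. Only $\mathbb E\,\nu\le1$ is needed for this.

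For $\lambda\ge1$, the Snell envelope of the rewards $G_n(\lambda Z)$ is given by
$$S_N^\lambda(z)=G_N(\lambda z),\qquad S_n^\lambda(z)=\max\{G_n(\lambda z),\ \mathbb E_nS_{n+1}^\lambda(z)\}.$$
From $G_n(\lambda z)\le G_n(z)+(\lambda-1)\nu(z)$ one obtains
$$\mathbb E\,S_0^\lambda\le V+\lambda-1. \tag{6}$$

**Lemma 1.** *Let $\lambda\in[1,2]$ and $S=S^\lambda$.*

*(i) $S_n$ is convex. Its subgradients $t$ lie in $R_n$ and satisfy $|t|\le3$ and $\mathbb E\sup_t t\cdot Z\le2$.*

*(ii) Let $S=M-A$ be the Doob decomposition, with $A$ predictable and nondecreasing and $A_0=0$. Then $\|S_N\|_2$, $\|M_N\|_2$ and $\|A_N\|_2$ are at most $\Lambda:=4\varepsilon^{-2}$.*

*Proof.* Backward induction and (3) show that $S_n$ is convex, depends on $z$ only through $B_nz$, and satisfies $|S_n(z)-S_n(z')|\le2\nu(P_n(z-z'))$. Hence each subgradient $t$ lies in $R_n$ and satisfies $t\cdot y\le2\nu(P_ny)$ for all $y$. By Jensen's inequality, $\mathbb E\,\nu(P_nZ)\le1$, and (i) follows.

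By (5),
$$-\varepsilon^{-2}-2\,\mathbb E_n\nu\le\mathbb E_nS_N\le S_n\le2\,\mathbb E_n\nu .$$
So $\|S_N\|_2\le\varepsilon^{-2}+C$, and
$$\mathbb E_n[A_N-A_n]=S_n-\mathbb E_nS_N\le\xi:=\varepsilon^{-2}+4\max_j\mathbb E_j\nu.$$
Since $A$ is predictable,
$$\mathbb E A_N^2\le2\,\mathbb E\sum_{n<N}(A_{n+1}-A_n)(A_N-A_n)\le2\,\mathbb E[A_N\xi].$$
Doob's inequality now gives $\|A_N\|_2\le2\|\xi\|_2\le2\varepsilon^{-2}+C$. As $M_N=S_N+A_N$, this proves (ii). ∎

### 2.2 Extrapolation

For $r\in\mathbb R$, set $\lambda(r)=\sqrt{1+r^2}$ and $U_n^r=T_{1/\lambda(r)}S_n^{\lambda(r)}$. Each $U^r$ is a supermartingale. Our thresholds are
$$h_n=2U_n^{\sqrt\varepsilon}-U_n^{2\sqrt\varepsilon}.$$

**Lemma 2.** *For all $n$, one has $\;2S_n^1-U_n^{2\sqrt\varepsilon}\le h_n\le S_n^1$.*

*Proof.* Define $\Phi_n(r,z,z')=S_n^{\lambda(r)}((z+rz')/\lambda(r))$, and let $Z'$ be an independent copy of $Z$. Then $\Phi_N(r,z,z')=G_N(z+rz')$. Since $(Z+rZ')/\lambda(r)$ is standard normal,
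$$\Phi_n(r,z,z')=\max\Big\{G_n(z+rz'),\ \mathbb E\,\Phi_{n+1}\big(r,\,P_nz+P_n^\perp Z,\,P_nz'+P_n^\perp Z'\big)\Big\}.$$
By backward induction, $\Phi_n$ is convex in $r$. Therefore $U_n^r(z)=\mathbb E\,\Phi_n(r,z,Z')$ is convex and even in $r$, and $U_n^0=S_n^1$. This implies $S_n^1\le U_n^r$ and $2U_n^r\le S_n^1+U_n^{2r}$, which are the two asserted inequalities. ∎

The next result shows that any uniformly good approximation of these thresholds yields a good stopping time.

**Proposition 3.** *Let $(H_n)$ be an adapted process such that $\eta=\max_n|H_n-h_n|$ satisfies $\mathbb E\,\eta\le\varepsilon^7$. Then $\tau=\inf\{n:G_n\ge H_n-\varepsilon\}\wedge N$ satisfies $\mathbb E\,G_\tau\ge V-12\varepsilon$.*

*Proof.* Write $S^1=M-A$ and $\tau^*=\min\{n:G_n=S_n^1\}$, so that $A_{\tau^*}=0$. On $\{\eta\le\varepsilon\}$, Lemma 2 gives $H_{\tau^*}-\varepsilon\le S^1_{\tau^*}=G_{\tau^*}$. So on this event, $\tau\le\tau^*$ and $A_\tau=0$. Since $\mathbb P[\eta>\varepsilon]\le\varepsilon^6$, the Cauchy–Schwarz inequality yields
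$$\mathbb E\,S^1_\tau=V-\mathbb E A_\tau\ge V-\Lambda\varepsilon^3=V-4\varepsilon .$$
By optional stopping and (6), $\mathbb E\,U_\tau^{2\sqrt\varepsilon}\le V+2\varepsilon$.

Finally, $G_\tau\ge h_\tau-\varepsilon-\eta$. This also holds if $\tau=N$, because $G_N=S_N^1\ge h_N$. So by Lemma 2,
$$\mathbb E\,G_\tau\ge2(V-4\varepsilon)-(V+2\varepsilon)-2\varepsilon=V-12\varepsilon. \qquad ∎$$

## 3 Neural network approximation

### 3.1 Softmax functions

By a *$\beta$-softmax with slopes $t_i$* we mean a function
$$F(z)=\beta^{-1}\log\sum_i\exp\big(\beta(t_i\cdot z+b_i)\big)$$
with finitely many terms. If there are $J$ terms, it exceeds $\max_i(t_i\cdot z+b_i)$ by an amount between $0$ and $\beta^{-1}\log J$.

The following lemma is a variant of [14, Theorem 1 and Corollary 14]. The interpolation argument is Nadimpalli's. We include it because our functions are not positively homogeneous.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $f$ be convex, and assume that its subgradients form a bounded set $\mathcal S$ with $\mathbb E\sup_{t\in\mathcal S}t\cdot Z\le2$. Then for all $\delta\in(0,1)$, $p\ge2$ and $\beta\ge C_0p\delta^{-3}$, there exists a $\beta$-softmax $F$ with slopes in $\mathcal S$ such that $\|f-F\|_p\le\delta/4$.*

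*Proof.* The function $f$ is an increasing limit of finite maxima of supporting affine functions. So by dominated convergence, there are $\gamma\ge\beta$ and a $\gamma$-softmax $F^0$, with slopes $t_i\in\mathcal S$ and offsets $b_i(0)$, such that $\|f-F^0\|_p\le\delta/12$.

Let $\eta=c\delta/\sqrt p$ for a small constant $c$. By Sudakov's inequality (see, e.g., [13]), the set $\{t_i\}$ contains an $\eta$-net with at most $\exp(C/\eta^2)$ points. Choose $v_i$ with $|v_i|\le\eta$ such that $t_i+v_i$ belongs to the net. For $\theta\in[0,1]$, let $F^\theta$ be the $\gamma$-softmax with slopes $t_i+\theta v_i$ and offsets $b_i(\theta)$, and set
$$\omega_i(z)=\exp\big(\gamma[(t_i+\theta v_i)\cdot z+b_i(\theta)-F^\theta(z)]\big).$$
These weights sum to $1$. Let $\mu_i$ be the probability measure whose density with respect to the law of $Z$ is proportional to $\omega_i$. We define the offsets through the system
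$$b_i'(\theta)=-\int v_i\cdot z\,d\mu_i(z).$$
Its right side is smooth in $(\theta,b)$. It is also bounded, since $\int z\,d\mu_i=\int\nabla\log\omega_i\,d\mu_i$ and $|\nabla\log\omega_i|\le2\gamma\sup_{t\in\mathcal S}|t|$. So a solution exists on $[0,1]$.

Because $\log\omega_i$ is concave, the Bakry–Émery criterion [1] shows that $z\mapsto v_i\cdot z$ is subgaussian under $\mu_i$ with variance parameter $|v_i|^2$. By Jensen's inequality,
$$\mathbb E|\partial_\theta F^\theta|^p=\mathbb E\Big|\sum_i\omega_i\,(v_i\cdot Z+b_i')\Big|^p\le\sum_i\mathbb E[\omega_i]\int|v_i\cdot z+b_i'|^p\,d\mu_i\le(C\sqrt p\,\eta)^p .$$
Hence $\|F^1-F^0\|_p\le\delta/12$.

After terms with equal slopes are merged, $F^1$ has at most $\exp(C/\eta^2)$ terms. Replacing $\gamma$ by $\beta$ then changes it by at most $C/(\eta^2\beta)\le\delta/12$. ∎

Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$, and set $\mathrm{he}_k=\mathrm{He}_k/\sqrt{k!}$.

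**Lemma 5.** *Let $F$ be a $\beta$-softmax, $\beta\ge1$, whose slopes have length at most $3$ and lie in a subspace $R$. For $k\ge1$, its Hermite component of degree $k$ is a finite sum $\sum_ua_u\mathrm{he}_k(u\cdot z)$ over unit vectors $u\in R$, with $\sum_u|a_u|\le(3\beta k^2)^k$.*

*Proof.* The directional derivative $\partial_y^kF(z)$ equals $\beta^{k-1}$ times the $k$-th cumulant of $t_i\cdot y$, where $i$ is drawn according to the softmax weights at $z$. The absolute values of the coefficients in the moment-cumulant formula sum to $\sum_\pi(|\pi|-1)!\le k^k$, where $\pi$ runs through the partitions of $\{1,\dots,k\}$. So $y\mapsto\mathbb E\,\partial_y^kF(Z)$ is a combination of products $\prod_{l=1}^k(t_{i_l}\cdot y)$ with total absolute weight at most $\beta^{k-1}k^k$.

For independent uniform signs $s_1,\dots,s_k$,
$$\prod_{l=1}^k(t_{i_l}\cdot y)=\frac1{k!}\,\mathbb E\Big[s_1\cdots s_k\Big(\sum_ls_lt_{i_l}\cdot y\Big)^k\Big],\qquad\Big|\sum_ls_lt_{i_l}\Big|\le3k .$$
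Therefore $\mathbb E\,\partial_y^kF(Z)=\sum_ua'_u(u\cdot y)^k$ for unit vectors $u\in R$, with $\sum_u|a'_u|\le(3\beta k^2)^k$.

The component $F^{(k)}$ of degree $k$ is characterized by $\mathbb EF^{(k)}(Z+y)=\mathbb E\,\partial_y^kF(Z)/k!$. Since $\mathbb E\,\mathrm{He}_k(u\cdot(Z+y))=(u\cdot y)^k$, the claim holds with $a_u=a'_u/\sqrt{k!}$. ∎

### 3.2 Approximation at all dates

We now approximate a smoothed Snell envelope uniformly in time. The dates are grouped into about $\exp(\varepsilon^{-1}\log(1/\varepsilon))$ blocks. A union bound over the blocks would call for polynomials of degree at least $\varepsilon^{-2}$. We avoid this with a dyadic decomposition of Rademacher–Menshov type. The use of an $L^p$–$L^2$ bound with $p<2$ inside the blocks is in the spirit of Christ and Kiselev [7]. Truncating the Hermite expansion after smoothing is a standard device in learning theory; see, e.g., [10].

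**Proposition 6.** *For $r\in\{\sqrt\varepsilon,2\sqrt\varepsilon\}$, there exist $q\le\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ and $H_0^r,\dots,H_N^r\in\mathcal N_q$ such that*
$$\mathbb E\max_n|U_n^r-H_n^r(X_n)|\le\varepsilon^7/3 .$$

*Proof.* Write $S=S^{\lambda(r)}=M-A$, $\rho=1/\lambda(r)$ and $U=T_\rho S$. Set
$$\delta=\varepsilon^{12},\qquad m=\lceil200\,\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad K=2^m,\qquad\beta=C_0m\delta^{-3}.$$
Since $\rho^2\le1/(1+\varepsilon)$, one has
$$\rho^m\le\delta,\qquad\Lambda^2K^{-\varepsilon/3}\le\delta^2,\qquad e^{-\beta\delta}\le1/K. \tag{7}$$

*Step 1: Blocks of dates.* Let $n_0=-1$ and
$$n_j=\max\{n\le N:\mathbb EA_n\le j\Lambda/K\},\qquad j=1,\dots,K.$$
Then $n_K=N$. Block $j$ consists of the dates $n_{j-1}<n\le n_j$. Set $\alpha_j=A_{n_j}-A_{n_{j-1}+1}$ if the block is nonempty and $\alpha_j=0$ otherwise. Then $\alpha_j\ge0$, $\mathbb E\,\alpha_j\le\Lambda/K$ and $\sum_j\alpha_j\le A_N$.

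For $n$ in block $j$, the difference $S_n-\mathbb E_nS_{n_j}=\mathbb E_n[A_{n_j}-A_n]$ lies between $0$ and $\mathbb E_n\alpha_j$. Applying $T_\rho$ gives
$$0\le U_n-\mathbb E_nU_{n_j}\le\mathbb E_n\max_iT_\rho\alpha_i. \tag{8}$$

Let $\vartheta=(1-\rho^2)/(1+\rho^2)\ge\varepsilon/3$. By hypercontractivity and Hölder's inequality, $\|T_\rho\alpha_j\|_2\le\|\alpha_j\|_1^\vartheta\|\alpha_j\|_2^{1-\vartheta}$. Hence
$$\Big\|\max_jT_\rho\alpha_j\Big\|_2^2\le\Big(\sum_j\|\alpha_j\|_1^2\Big)^{\vartheta}\Big(\sum_j\|\alpha_j\|_2^2\Big)^{1-\vartheta}\le\Lambda^2K^{-\vartheta}\le\delta^2. \tag{9}$$

*Step 2: Softmax functions with square-summable increments.* By Lemmas 1 and 4, there are $\beta$-softmax functions $F_1,\dots,F_K$ such that $e_j=F_j-S_{n_j}$ satisfies $\|e_j\|_m\le\delta/4$. The slopes of $F_j$ lie in $R_{n_j}$ and have length at most $3$. In particular,
$$\big\|\max_j|e_j|\big\|_2\le K^{1/m}\delta/4=\delta/2.$$

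For $0\le l<m$, let $\mathcal I_l$ be the family of intervals $I=(a,b]$ with $1\le a<b\le K$, $b-a=2^l$ and $a$ divisible by $2^l$. The increments of $M$ are orthogonal and those of $A$ are nonnegative. So
$$\sum_{(a,b]\in\mathcal I_l}\|S_{n_b}-S_{n_a}\|_2^2\le2\|M_N\|_2^2+2\|A_N\|_2^2\le4\Lambda^2. \tag{10}$$

The errors $e_j$ need not have this property. To restore it, we suppress small increments with the function
$$\chi(x)=\beta^{-1}\log\big(1+e^{\beta(x-2\delta)}\big)-\beta^{-1}\log\big(1+e^{-\beta(x+2\delta)}\big).$$
It is odd and satisfies $0\le\chi'\le1$. Moreover, $x-\chi(x)\to2\delta$ as $x\to\infty$, and $\chi(\delta)\le1/K$ by (7). Therefore
$$|\chi(x)-x|\le2\delta,\qquad|\chi(x)|\le(|x|-\delta)^++1/K .$$
For $I=(a,b]$, define $\Gamma_I=\chi(F_b-F_a)$. Then
$$|\Gamma_I|\le|S_{n_b}-S_{n_a}|+(|e_b-e_a|-\delta)^++1/K .$$
The middle term has second moment at most $\delta^2\,\mathbb E(|e_b-e_a|/\delta)^m\le2^{-m}=1/K$. Together with (10), this yields
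$$\sum_{I\in\mathcal I_l}\|\Gamma_I\|_2^2\le3(4\Lambda^2+2)\le16\Lambda^2. \tag{11}$$

For $1\le j\le K$, the interval $(j,K]$ is the disjoint union of a family $\mathcal I(j)$ that contains at most one member of each $\mathcal I_l$. Set
$$\hat S_j=F_K-\sum_{I\in\mathcal I(j)}\Gamma_I .$$
By telescoping, $|\hat S_j-F_j|\le2\delta m$. Since $T_\rho$ is a positive contraction on $L^2$,
$$\Big\|\max_j|U_{n_j}-T_\rho\hat S_j|\Big\|_2\le\Big\|\max_j|S_{n_j}-\hat S_j|\Big\|_2\le3\delta m. \tag{12}$$

*Step 3: Ridge polynomials.* Write $T_\rho=T^{\le}+T^{>}$, where $T^{\le}$ retains the Hermite components of degree at most $m$. By (7), $T^>$ has norm at most $\delta$ on $L^2$. Moreover,
$$\max_j|T^>\hat S_j|\le|T^>F_K|+\sum_{l<m}\Big(\sum_{I\in\mathcal I_l}|T^>\Gamma_I|^2\Big)^{1/2}.$$
So by (11), (12) and $\|F_K\|_2\le2\Lambda$, the polynomials $p_j=T^{\le}\hat S_j$ satisfy
$$\Big\|\max_j|U_{n_j}-p_j|\Big\|_2\le C\delta\Lambda m. \tag{13}$$

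Next, note that
$$\beta^{-1}\log\big(1+e^{\beta(F_b-F_a-2\delta)}\big)=\beta^{-1}\log\big(e^{\beta F_a}+e^{\beta(F_b-2\delta)}\big)-F_a$$
is a difference of two $\beta$-softmax functions. Hence $\hat S_j$ is a signed sum of at most $4m+1$ such functions, whose slopes have length at most $3$ and lie in $R_{\ge n_j}$. By Lemma 5, $p_j-\mathbb E\,p_j$ is a combination of functions $\mathrm{he}_k(u\cdot z)$ with $1\le k\le m$ and unit vectors $u\in R_{\ge n_j}$. Its total absolute weight is at most
$$\kappa=(4m+1)\,m\,(3\beta m^2)^m,\qquad\text{and}\qquad\log\kappa\le Cm\log(1/\varepsilon).$$

We now use Maurey's sampling argument; see, e.g., [2]. Each $\mathrm{he}_k(u\cdot z)$ has $L^2$-norm $1$. So drawing $J$ terms independently, with probabilities proportional to their absolute weights, gives an unbiased estimate with mean square $L^2$-error at most $\kappa^2/J$. For $J=\lceil K\kappa^2/\delta^2\rceil$, one obtains polynomials
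$$\tilde p_j=\mathbb E\,p_j+\sum_{i=1}^Ja_{ij}\,\mathrm{he}_{k_{ij}}(u_{ij}\cdot z),\qquad\sum_i|a_{ij}|\le\kappa,$$
such that $\|\max_j|p_j-\tilde p_j|\|_2\le\delta$.

Let $j(n)$ be the block containing $n$. By (8),
$$|U_n-\mathbb E_n\tilde p_{j(n)}|\le\mathbb E_n\Big[\max_jT_\rho\alpha_j+\max_j|U_{n_j}-\tilde p_j|\Big].$$
The right side is a martingale. So (9), (13) and Doob's inequality give
$$\mathbb E\max_n|U_n-\mathbb E_n\tilde p_{j(n)}|\le C\delta\Lambda m. \tag{14}$$

*Step 4: ReLU nodes.* Consider a term $\mathrm{he}_k(u\cdot Z)$ of $\tilde p_{j(n)}$. Its conditional expectation at time $n$ is $\varphi(P_nu\cdot Z)$, where
$$\varphi(x)=(k!)^{-1/2}\,\mathbb E\big(x+\mathrm i\,|P_nu|\,\zeta\big)^k$$
for a standard normal variable $\zeta$. Since $u\in R_{\ge n}$, it follows from (3) that $P_nu\cdot Z$ is an affine function of $X_n$.

Both $|\varphi(x)|$ and $|\varphi'(x)|$ are at most $(|x|+m)^m$. Interpolate $\varphi$ linearly on an equidistant grid in $[-m,m]$ with mesh at most $\delta/(\kappa(2m)^m)$, and extend the result by constants. This takes at most $(2m)^{m+1}\kappa/\delta+2$ ReLU nodes. The error at $x$ is at most
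$$\delta/\kappa+2(2|x|)^m1_{\{|x|>m\}} .$$
Let $H_n^r$ be the network obtained by treating all $J$ terms in this way. Its width is at most $\exp(Cm\log(1/\varepsilon))$.

For a unit vector $u$, the Gaussian martingale $P_nu\cdot Z$ has variance at most $1$. So $x^*=\max_n|P_nu\cdot Z|$ satisfies $\mathbb P[x^*>t]\le2e^{-t^2/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[(2x^*)^m1_{\{x^*>m\}}\big]\le(Cm)^me^{-m^2/4}.$$
Summing this over all $i$ and $j$ with weights $|a_{ij}|$ gives
$$\mathbb E\max_n|\mathbb E_n\tilde p_{j(n)}-H_n^r(X_n)|\le\delta+2K\kappa(Cm)^me^{-m^2/4}\le2\delta,$$
because $m\log(1/\varepsilon)=o(m^2)$. Together with (14), the total error is at most $C\delta\Lambda m\le C\varepsilon^9\log(1/\varepsilon)\le\varepsilon^7/3$. ∎

## 4 Bounds on the width

### 4.1 Upper bound

**Theorem 7.** *Let $X$ be a Gaussian Markov process, with $d$ and $N$ arbitrary. Assume that each $g(n,\cdot)$ is convex and Lipschitz, and let $w$ be given by (4). For every $\varepsilon\in(0,1/2]$, there exist $q\le\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ and $H_0,\dots,H_{N-1}\in\mathcal N_q$ such that the stopping time (1) with*
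$$f_n(x)=1_{[0,\infty)}\big(g(n,x)-H_n(x)\big),\qquad n<N, \tag{15}$$
*satisfies $\mathbb E\,g(\tau,X_\tau)\ge V-\varepsilon w$.*

*Proof.* If $w=0$, the rewards are deterministic and constant thresholds suffice. Otherwise we may rescale and shift $g$ so that $w=1$ and $\max_nG_n(0)=0$. It is enough to prove a loss of at most $16\varepsilon$ for all small $\varepsilon$.

By Jensen's inequality, $V\ge0$. Let $N'$ be the last date with $G_{N'}(0)\ge-\varepsilon^{-2}$, and let $\sigma$ be an optimal stopping time. Then
$$0\le V\le\mathbb E\,G_\sigma(0)+1\le1-\varepsilon^{-2}\,\mathbb P[\sigma>N'],$$
so that $\mathbb P[\sigma>N']\le\varepsilon^2$. On $\{\sigma>N'\}$, one has $G_\sigma(Z)-G_{N'}(Z)\le2\nu(Z)$. Hence shortening the horizon to $N'$ costs at most $2\sqrt3\,\varepsilon\le4\varepsilon$. Stopping by time $N'$ is enforced by choosing $H_{N'}$ as an affine minorant of $g(N',\cdot)$.

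The shortened problem satisfies (5). For $n<N'$, set $H_n=2H_n^{\sqrt\varepsilon}-H_n^{2\sqrt\varepsilon}-\varepsilon$ with the networks of Proposition 6. By Proposition 3, the additional loss is at most $12\varepsilon$. ∎

Since $y=y^+-(-y)^+$, the decision (15) is a thresholded network with one hidden layer of $q+2$ nodes and input $(x,g(n,x))$. This is the input used in [4, Subsection 4.1].

Now let $(W_n)_{n=0}^N$ be a centered Gaussian sequence. As in [4, Subsection 4.3], we make it Markov by setting
$$X_n=(W_n,\dots,W_0,0,\dots,0),\qquad V=\sup_\tau\mathbb E\,W_\tau. \tag{16}$$
In this case no extra input is needed, and the error becomes relative.

**Corollary 8.** *For every centered Gaussian sequence and every $\varepsilon\in(0,1/2]$, there exist $q\le\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ and decisions $f_n\in1_{[0,\infty)}\circ\mathcal N_q$ such that the stopping time (1) satisfies $\mathbb E\,W_\tau\ge(1-\varepsilon)V$.*

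*Proof.* The variable $Y_n=W_n-\mathbb E_nW_N$ is linear in $X_n$. Moreover, $Y_N=0$, and $\mathbb E\,Y_\tau=\mathbb E\,W_\tau$ for all stopping times. For the rewards $Y_n$, one has $w=\mathbb E\max_n|Y_n|$. So by Theorem 7, it suffices to show that $w\le48V$.

As in Subsection 2.1, $\mathbb E\max_n|Y_n|^2\le3w^2$. The Paley–Zygmund inequality and symmetry therefore give $\mathbb P[\max_nY_n\ge w/2]\ge1/24$. Stopping as soon as $Y_n\ge w/2$, and at time $N$ otherwise, earns at least $w/48$. ∎

### 4.2 Lower bound

We say that a rule (1) has *rank at most $q$* if every $f_n$ is a measurable function of $q$ linear forms, which may depend on $n$. This covers all feedforward networks with $q$ nodes in the first hidden layer, whatever their later layers, weights and activation functions.

Our example uses the classical fact that the maximum of $k$ independent normal variables fluctuates by a fraction $1/\log k$ of its mean; see, e.g., [6]. We first show that few linear forms reveal little about these fluctuations.

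Define $u_s$ by $\mathbb P[\zeta>u_s]=s/k$ for a standard normal variable $\zeta$. For fixed $0<s<s'$ and $k\to\infty$,
$$u_s^2\sim2\log k,\qquad u_s-u_{s'}\sim\frac{\log(s'/s)}{\sqrt{2\log k}}. \tag{17}$$

**Lemma 9.** *Let $Z$ be a standard normal vector with at most $k$ components, and let $Q$ be an orthogonal projection of rank at most $q\le k$. Consider an event $E=\{Z_i\le v_i\text{ for all }i\}$ with $v_i\in[u_4,\infty]$. Then*
$$\mathbb E\,\big|\mathbb P[E\mid QZ]-\mathbb P[E]\big|\le32q/k+o(1)$$
*as $k\to\infty$, uniformly in $Q$ and $(v_i)$.*

*Proof.* At most $4q$ indices satisfy $Q_{ii}>1/4$. Dropping their constraints gives an event $E_0\supseteq E$ with $\mathbb P[E_0\setminus E]\le16q/k$. So it is enough to show that the variance of $\mathbb P[E_0\mid QZ]$ tends to $0$.

Let $Z'=QZ+(\mathrm{Id}-Q)\tilde Z$ for an independent copy $\tilde Z$ of $Z$. The variance is the probability that both $Z$ and $Z'$ satisfy the constraints of $E_0$, minus the same probability for independent vectors. For the remaining indices, $\mathrm{Cov}(Z_i,Z'_j)=Q_{ij}\in[-1/4,1/4]$. The normal comparison lemma [12, Theorem 4.2.1] bounds the difference by
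$$\frac1{2\pi}\sum_{i,j}\frac{|Q_{ij}|}{\sqrt{1-Q_{ij}^2}}\exp\Big(-\frac{v_i^2+v_j^2}{2(1+|Q_{ij}|)}\Big)\le k\sqrt q\;e^{-4u_4^2/5}\le k^{-1/10+o(1)},$$
where we used $\sum_{i,j}Q_{ij}^2\le q$ and (17). ∎

**Theorem 10.** *For every sufficiently large $N$, there is a centered Gaussian sequence $(W_n)_{n=0}^N$ with $W_0=0$, stationary increments and $V>0$ such that, with the state (16), every rule of rank at most $10^{-5}N$ satisfies*
$$\mathbb E\,W_\tau\le\Big(1-\frac c{\log N}\Big)V .$$

*Proof.* Set $\ell=\lfloor N/6\rfloor$ and $k=3\ell$, so that $2k\le N\le2k+5$. Let $Z_0,\dots,Z_{k-1}$ be independent and standard normal, and define
$$W_n=Z_{n\bmod k}-Z_0 .$$
At time $k-1$, the index of $Z^*=\max_iZ_i$ is known, and it occurs once more before time $2k$. Hence $V=\mathbb E\,Z^*\le\sqrt{2\log k}$, and
$$V-\mathbb E\,W_\tau=\mathbb E\,L\qquad\text{for}\qquad L=Z^*-Z_{\tau\bmod k}\ge0 .$$
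Let $\gamma=10^{-4}$ and $\Delta=\min\{u_{\gamma/2}-u_\gamma,\ u_1-u_2,\ u_3-u_4\}$. By (17), $\Delta\ge c/\sqrt{\log k}$. So it suffices to show that $\mathbb P[L\ge\Delta]\ge c$.

First, assume that $\mathbb P[\tau<2\ell]\ge2\gamma$. Since $\mathbb P[Z^*>u_\gamma]\le\gamma$, the event $\{\tau<2\ell,\ Z_\tau\le u_\gamma\}$ has probability at least $\gamma$. It is independent of $\{\max_{i\ge2\ell}Z_i>u_{\gamma/2}\}$, whose probability tends to $1-e^{-\gamma/6}$. On the intersection, $L\ge\Delta$.

Now assume that $\mathbb P[\tau<2\ell]<2\gamma$. Each index $6\le n<\ell$ occurs exactly at the dates $n$ and $k+n$. For such $n$, consider the events
$$\begin{aligned}
D_n&=\{u_3<Z_n\le u_2\},\\
E_n&=\{Z_i\le u_4\text{ for all }i\ne n\},\\
E_n'&=\{Z_i\le u_4\text{ for all }i\ne n\text{ outside }[\ell,2\ell)\}\cap\Big\{\max_{\ell\le i<2\ell}Z_i>u_1\Big\},
\end{aligned}$$
and set
$$\Omega_n=D_n\cap\Big(\big(E_n\cap\{f_{k+n}(X_{k+n})=0\}\big)\cup\big(E_n'\cap\{f_{k+n}(X_{k+n})=1\}\big)\Big).$$
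The events $\Omega_n$ are disjoint, because on $\Omega_n$, $n$ is the only index below $\ell$ with $Z_n>u_4$.

We claim that $L\ge\Delta$ on $\Omega_n\cap\{\tau\ge2\ell\}$. In the first alternative, $\tau\notin\{n,k+n\}$, and so $L\ge u_3-u_4$. In the second, $2\ell\le\tau\le k+n$. Then $\tau\bmod k\notin[\ell,2\ell)$, and so $L\ge u_1-u_2$.

Let $Z^{(n)}=(Z_i)_{i\ne n}$. The decision $f_{k+n}(X_{k+n})$ is a function of $Z_n$ and $QZ^{(n)}$ for an orthogonal projection $Q$ of rank $q\le10^{-4}k$. Since $Z_n$ is independent of $Z^{(n)}$ and $\mathbb P[D_n]=1/k$,
$$\mathbb P[\Omega_n]\ge\frac1k\,\mathbb E\min\big\{\mathbb P[E_n\mid QZ^{(n)}],\ \mathbb P[E_n'\mid QZ^{(n)}]\big\}.$$
The probabilities of $E_n$ and $E_n'$ tend to $e^{-4}$ and $e^{-8/3}(1-e^{-1/3})$, both of which exceed $0.018$. The event $E_n$ is of the type considered in Lemma 9, and $E_n'$ is the difference of two nested events of this type. So for large $k$,
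$$\mathbb P[\Omega_n]\ge\frac{0.018-96q/k-o(1)}k\ge\frac{0.008}k .$$
It follows that $\mathbb P[L\ge\Delta]\ge0.008(\ell-6)/k-2\gamma\ge0.001$. ∎

Choosing $N=\lfloor\exp(c/(2\varepsilon))\rfloor$ in Theorem 10, with the constant $c$ appearing there, and combining it with Corollary 8 gives our main result.

**Corollary 11.** *The bounds (2) hold for all sufficiently small $\varepsilon$. In particular, $q^*(\varepsilon)=\exp(\varepsilon^{-1+o(1)})$. The lower bound remains valid for the first hidden layer of networks of arbitrary depth, even if only processes with stationary increments are considered.*

**Remark 12.** The degeneracy of the example is not essential. Add $\eta$ times an independent Brownian motion to $W$. Theorem 10 applies conditionally on the Brownian path. For fixed $N$, the perturbation changes expected rewards by $O(\eta)$, and selecting the largest value of the first period still earns $V-O(\eta)$. So for small $\eta$, the conclusion holds with $c/2$ in place of $c$.

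### 4.3 The reward as an input

Finally, we show that Theorem 7 fails if the network receives only $X_n$, even for a max-call payoff.

**Proposition 13.** *Let $N=d$, let $X_0,\dots,X_N$ be independent standard normal vectors in $\mathbb R^d$, and let $g(n,x)=(\max_ix^i)^+$. For large $d$, every rule of rank at most $\sqrt d$ satisfies $\mathbb E\,g(\tau,X_\tau)\le V-w/10$.*

*Proof.* Set $s=\sqrt{\log d}$. The maximum of all $d(d+1)$ coordinates, divided by $s$, tends to $2$ in probability, and $w\le(2+o(1))s$. Stopping when the reward first exceeds $(2-\eta)s$, for arbitrarily small $\eta>0$, shows that $V\ge(2-o(1))s$.

Suppose that $f_n$ depends only on $Q_nx$ for an orthogonal projection $Q_n$ of rank at most $\sqrt d$. Call a pair $(n,i)$ heavy if $(Q_n)_{ii}>1/100$, and light otherwise. With the convention $\max\emptyset=-\infty$, set
$$\xi_1=\max_{(n,i)\text{ heavy}}X_n^i,\qquad\xi_2=\max_{(n,i)\text{ light}}(Q_nX_n)^i,\qquad\xi_3=\max_i\,(X_\tau-Q_\tau X_\tau)^i .$$
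Then $g(\tau,X_\tau)\le\max\{0,\xi_1,\xi_2+\xi_3\}$.

The first maximum involves at most $100\sqrt d\,(d+1)$ standard normal variables. The second involves at most $d(d+1)$ centered normal variables of variance at most $1/100$. Moreover, $\tau$ is independent of $(X_n-Q_nX_n)_{n=0}^N$. So given $\tau$, the third involves $d$ centered normal variables of variance at most $1$. Union bounds now give
$$\mathbb E(\xi_1-1.75s)^++\mathbb E(\xi_2-0.25s)^++\mathbb E(\xi_3-1.5s)^+\to0,$$
uniformly over all such rules. Hence $\mathbb E\,g(\tau,X_\tau)\le1.75s+o(1)$, and the loss is at least $(0.25-o(1))s\ge w/10$. ∎

In this example the continuation values are constants (see, e.g., [5]). So once $g(n,X_n)$ is supplied as an input, a single hidden node per date is optimal.

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.

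[3] C. Bayer, P. Hager, S. Riedel and J. Schoenmakers. Optimal stopping with signatures. arXiv:2105.00778, 2021.

[4] S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. *J. Mach. Learn. Res.* 20, 2019. arXiv:1804.05394.

[5] Y. S. Chow, H. Robbins and D. Siegmund. *Great Expectations: The Theory of Optimal Stopping.* Houghton Mifflin, 1971.

[6] S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.

[7] M. Christ and A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 2001.

[8] A. De, S. Nadimpalli, R. O'Donnell and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[9] L. Gonon. Deep neural network expressivity for optimal stopping problems. arXiv:2210.10443, 2022.

[10] A. R. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. *Proc. FOCS*, 2008.

[11] M. Kohler, A. Krzyżak and N. Todorovic. Pricing of high-dimensional American options by neural networks. *Math. Finance* 20, 2010.

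[12] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes.* Springer, 1983.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[14] S. Nadimpalli. Optimal sparsification of Gaussian processes. arXiv:2606.19763, 2026.
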